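\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\CC}{\mathcal C}

\title{Rate of convergence of the likelihood ratio for multilayer perceptron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian regression by a multilayer perceptron (MLP) with bounded weights and redundant hidden units. The likelihood ratio (LR) statistic is known to converge in law to the supremum of a squared Gaussian process. We ask how fast. When the output weights are positive and bounded away from zero, we compute the second term of the distribution function and show that the error has exact order $n^{-1/4}$. For analytic transfer functions we remove all sign, separation and identifiability conditions, allow any depth, and prove a polynomial rate. Its exponent must depend on the size of the network: with $k\ge4$ hyperbolic tangent units and a constant true function, the error is at least of order $n^{-1/(2k-2)}$. This exponent is exact in a family of scalar-input networks. In contrast, the bootstrap test of the architecture has level error $n^{-1/2}$, up to logarithms, at almost every null parameter.
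\end{abstract}

\section{Introduction}
Neural networks are usually fitted with more hidden units than the data require. The Fisher information is then singular and Wilks' theorem fails. Fukumizu [9] proved that the LR statistic diverges when the weights are unrestricted. For bounded weights and one hidden layer, Rynkiewicz [14] obtained its limit law by the method of Liu and Shao [11], keeping the output weights away from zero. He later allowed nonnegative output weights [15]. Limit laws were also obtained by Watanabe [19] for analytic models, through resolution of singularities, and by Drton [5] for semialgebraic submodels of a regular model.

These limit theorems come without an error bound. Such bounds exist for regular models (Anastasiou and Reinert [1]), and Mitchell, Allman and Rhodes [13] show by examples that limit laws can be inaccurate near singularities. We know of no rate for a network with redundant units.

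In this paper we strengthen the main theorem of [14] in two ways. With the same smoothness and moment conditions, we replace convergence in law by a two-term expansion. For analytic transfer functions, we prove a Berry--Esseen bound for arbitrary architectures, without the constraints on the weights. We also show that removing the constraints slows the convergence more and more as the network grows. The reparameterization that we use is adapted from [11] and [14], and the monomial form of an analytic model is Watanabe's idea.

Section 2 describes the model and Section 3 states the main results. Section 4 treats the test of the architecture. Section 5 checks the assumptions for sigmoidal functions. The main results are proved in the appendix.

\section{The model}
We observe
\[
Y_i=F_0(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\]
The inputs are i.i.d. with law $P$ and support $\mathcal X\subset\R^d$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs, and $\sigma$ is known.

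We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\|g\|_n^2=n^{-1}\sum g(X_i)^2$. The symbols $\PP_X,\E_X$ denote conditioning on the inputs. Throughout, $n$ is large and $\ell=\log n$. The positive constants $c,C$ may depend on the model and on $F_0$, but not on $n$.

\subsection{The regression function}
An input is written $x=(1,x_1,\dots,x_d)$. The MLP with one hidden layer, $k$ units and transfer function $\phi$ is
\begin{equation}\label{mlp}
F_\theta(x)=\beta+\sum_{j=1}^k a_j\phi(w_j^Tx),\qquad w_j=(w_{j0},\dots,w_{jd}).
\end{equation}
We also consider deeper networks, in which case $\theta$ collects all weights and biases. The parameter ranges over a compact set $\Theta$, and $F_0=F_{\theta^0}$ belongs to $\M=\{F_\theta:\theta\in\Theta\}$. With $l_n$ the log-likelihood, let $\lambda_n=\sup_\Theta l_n(\theta)-l_n(\theta^0)$.

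\subsection{Local parameterization of the model}
Put $h=\sigma/\sqrt n$ and $K_h=\{(F-F_0)/h:F\in\M\}$. Expanding the squares gives
\[
2\lambda_n=\sup_{g\in K_h}J_n(g),\qquad J_n(g)=2W_n(g)-\|g\|_n^2,\qquad
W_n(g)=\frac1{\sigma\sqrt n}\sum_{i=1}^n\varepsilon_ig(X_i).
\]
Let $K$ be the tangent cone, the set of $L^2(P)$ limits of sequences $g_m\in K_{h_m}$ with $h_m\to0$. Let $W$ be the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and $J(g)=2W(g)-\|g\|^2$. The limit variable, of the form found in [14], is
\[
\Lambda=\sup_{g\in K}J(g)=\sup_{g\in K,\ \|g\|=1}\max(W(g),0)^2 .
\]
Our object is the error
\[
\Delta_n=\sup_{t}\left|\PP(2\lambda_n\le t)-\PP(\Lambda\le t)\right|.
\]

\section{Asymptotic expansion and rates for the LR statistic}
\paragraph{Positive output weights.}
Consider (\ref{mlp}) with
\[
\Theta=\{\theta:\ |\theta|\le M,\ a_j\ge\eta\mbox{ and }w_j\in\mathcal W\mbox{ for all }j\},
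\]
where $\eta>0$ and $\mathcal W$ is closed. Let $F_0=\beta^0+\sum_{i\le k^0}a_i^0\phi(w_i^{0T}x)$ with $1\le k^0<k$. A \emph{splitting} is a map $\iota$ from $\{1,\dots,k\}$ onto $\{1,\dots,k^0\}$, together with numbers $q_j\ge\eta$ such that $\sum_{\iota(j)=i}q_j=a_i^0$. We identify it with the parameter $\beta=\beta^0$, $a_j=q_j$, $w_j=w^0_{\iota(j)}$. We assume:
\begin{description}
\item{H-1:} Each $w_i^0$ is interior to $\mathcal W$, $a_i^0>(k-k^0+1)\eta$, and every splitting has norm less than $M$.
\item{H-2:} The splittings are the only $\theta\in\Theta$ with $\|F_\theta-F_0\|=0$.
\item{H-3:} $\phi$ is three times differentiable, $\phi,\phi',\phi'',\phi'''$ are bounded, and $\E|X|^6<\infty$.
\item{H-4:} The constant $1$ and the partial derivatives of orders $0,1,2$ of $w\mapsto\phi(w^Tx)$ at $w_1^0,\dots,w^0_{k^0}$ are linearly independent in $L^2(P)$.
\end{description}
This is the setting of [14] with three adjustments. We make explicit the positivity of the splitting proportions, which its index set presupposes. H-1 replaces its interior-point condition, since splittings with $q_j=\eta$ lie on the boundary. H-4 includes the functions $x_l\phi''$, as in [15].

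Let $L\subset V_2\subset V_3$ be spanned by $1$ and the derivatives in H-4 up to orders $1$, $2$ and $3$ respectively. Thus $p=\dim L=k^0(d+2)+1$. Let $\mathcal T$ be the set of $\xi=(\iota,q,\nu)$, where $(\iota,q)$ is a splitting and $\nu_1,\dots,\nu_k\in\R^{d+1}$ satisfy $\sum_{\iota(j)=i}q_j\nu_j=0$ for every $i$. Put
\[
G_\xi=\frac12\sum_jq_j\phi''(w_{\iota(j)}^{0T}x)(\nu_j^Tx)^2,\qquad
H_\xi=\frac16\sum_jq_j\phi'''(w_{\iota(j)}^{0T}x)(\nu_j^Tx)^3 .
\]
With a bar denoting projection onto $L^\perp$, define
\[
\Lambda'=\max_{\xi\in\mathcal T}J(\bar G_\xi),\qquad
\Gamma=2\max\left\{W(\bar H_\xi)-\langle\bar G_\xi,\bar H_\xi\rangle:\ J(\bar G_\xi)=\Lambda'\right\}.
\]

\begin{theorem}\label{exp}
Under H-1 to H-4, $\Lambda$ is the sum of $\Lambda'$ and an independent $\chi^2_p$ variable. With $f_p$ the $\chi_p^2$ density, uniformly in $t$,
\[
\PP(2\lambda_n\le t)=\PP(\Lambda\le t)-\frac{\sqrt\sigma}{n^{1/4}}\,\E\left[\Gamma f_p(t-\Lambda')\right]+o(n^{-1/4}).
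\]
Moreover $\Gamma\ge0$. If the independence in H-4 holds up to order $3$, the expectation is positive for every $t>0$, and $n^{1/4}\Delta_n$ has a finite positive limit.
\end{theorem}

The last condition holds for sigmoidal functions (Section 5). The quantiles of $\Lambda$ are then too small, and $2\lambda_n$ exceeds them with an excess probability of exact order $n^{-1/4}$.

\paragraph{Arbitrary weights and depth.}
We now replace H-1 to H-4 by:
\begin{description}
\item{A-1:} $F_\theta$ is an MLP of any depth. Its transfer function is real-analytic on $\R$, and this function and each of its derivatives grow at most polynomially.
\item{A-2:} $\Theta$ is compact and semialgebraic.
\item{A-3:} $X$ has moments of all orders.
\end{description}
A-2 allows a ball, a cube, or the parameter set of [14] with output weights of both signs.

\begin{theorem}\label{poly}
Assume A-1 to A-3, and that $F_0+b\in\M$ for all constants $b$ near $0$. Then there is $\delta>0$ such that $\Delta_n\le Cn^{-\delta}$.
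\end{theorem}

No single exponent works for all networks.

\begin{theorem}\label{slow}
Consider (\ref{mlp}) with $\phi=\tanh$, $k\ge4$ and $\Theta=[-M,M]^{k(d+2)+1}$. Assume A-3, that $\mathcal X$ has nonempty interior, and that $F_0$ is a constant in $(-M,M)$. Then
\[
\Delta_n\ge c\,n^{-1/(2k-2)} .
\]
If $d=1$ and the hidden weights are restricted by $w_{j0}=0$ and $\eta\le w_{j1}\le M$, where $0<\eta<M$, then
\[
c\,n^{-1/(2k-2)}\le\Delta_n\le C\,n^{-1/(2k-2)}\log^2n .
\]
\end{theorem}

The reason is that, with positive probability, the best fit in $K$ has all $k$ units merged at the boundary. Bounded output weights keep these units spread over a distance of order $h^{1/(k-1)}$.

\section{Testing the architecture of the MLP}
Since the limit law can be reached slowly, we look for another source of critical values. Let $\M_0\subset\M$ be the set of functions of a second network satisfying A-1 and A-2, whose parameter set $\Theta_0$ has nonempty interior. Let $T_n$ be twice the difference between the maximal log-likelihoods over $\M$ and over $\M_0$. Let $\hat F$ be a maximum likelihood estimator in $\M_0$. The bootstrap critical value $\hat c_n$ is the $(1-\alpha)$-quantile of $T_n$ when the inputs are kept and the responses are simulated from $\hat F$.

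\begin{theorem}\label{boot}
Assume A-1 to A-3. For Lebesgue-almost every true parameter in $\Theta_0$, the set $\M_0$ has a tangent space $L$ at $F_0$ and, if $K\ne L$, then for every $\alpha\in(0,1/2)$
\[
\PP(T_n>\hat c_n)=\alpha+O(n^{-1/2}\log^4n).
\]
\end{theorem}

The condition $K\neq L$ says that the larger network adds at least one local direction. Tuvaandorj [16] proves consistency of the bootstrap assuming that $K$ is invariant under translation by $L$, and Drton and Williams [6] show that it can fail at singular points. Here a quantitative form of this invariance is proved to hold almost everywhere. We need two lemmas, which are proved in the appendix and also serve for Theorems \ref{poly} and \ref{slow}.

Let $\CC$ be the closure in $L^2(P)$ of the set of linear combinations of four elements of $\M$. Let $\mathcal S$ be its unit sphere, and
\[
\rho_n=\sup_{g\in\mathcal S}\left|\|g\|_n^2-1\right|,\qquad
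\Xi_n=\sup_{\mathcal S}|W_n|,\qquad \Xi=\sup_{\mathcal S}|W|.
\]

\begin{lemma}\label{reg}
Assume A-1 to A-3.
\begin{itemize}
\item[(a)] Each $g\in\CC$ has a continuous version on $\mathcal X$, with $|g(x)|\le C|x|^C\|g\|$. There is a map $\pi g=(g(x^{(1)}),\dots,g(x^{(N)}))$ such that $c\|g\|\le|\pi g|\le C\|g\|$ on $\CC$.
\item[(b)] $\mathcal S$ is compact. On $\CC$, $W$ has a continuous version that respects linear relations. Also $\E\Xi<\infty$ and $\PP(\Xi>\ell)\le1/n$.
\item[(c)] $\E\rho_n\le Cn^{-1/2}$. There is an event $\mathcal E_n$, depending on the inputs and of probability $1-O(n^{-1/2})$, on which $\rho_n\le1/2$, $\E_X\Xi_n\le C$ and $\PP_X(\Xi_n>\ell)\le1/n$.
\item[(d)] There is $\gamma\in(0,1]$ such that, if $g$ lies in one of the sets $K_h$, $K$ and $h\|g\|\le c$, then the other set contains $g'$ with $\|g-g'\|\le C(h\|g\|)^\gamma\|g\|$.
\end{itemize}
\end{lemma}

Note that on $\mathcal E_n\cap\{\Xi_n\le\ell\}$, every $g\in\CC$ with $J_n(g)\ge0$ has $\|g\|\le4\ell$.

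\begin{lemma}\label{anti}
Let $(U_s)$ be a countable centered Gaussian family with unit variances. For real numbers $u_s$ and $\delta>0$,
\[
\PP(\forall s:U_s\le u_s+\delta)-\PP(\forall s:U_s\le u_s)\le\delta\,\E\sup_s|U_s|.
\]
\end{lemma}

\paragraph{Proof of Theorem \ref{boot}.}
The sets $\pi\M_0\subset\pi\M$ are compact and subanalytic. By Verdier [18, Theorem 2.2], $\pi\M$ has a finite partition into analytic submanifolds, called strata, with the following properties. The set $\pi\M_0$ is a union of strata, and the frontier of a stratum is a union of strata of smaller dimension. For each stratum $\mathcal Y$ and each $y_0\in\mathcal Y$ there is $C_0$ such that
\begin{equation}\label{w}
\mathrm{dist}(v,\mathrm{Tan}_u)\le C_0|u-y||v|
\end{equation}
for all $u\in\pi\M$ and $y\in\mathcal Y$ near $y_0$ and all $v\in\mathrm{Tan}_y$. Here $\mathrm{Tan}_u$ is the tangent space at $u$ to its stratum.

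Let $r$ be the maximal rank of the analytic map that parameterizes $\pi\M_0$. Almost every null parameter is interior to $\Theta_0$ and has rank $r$. By the constant rank theorem, almost every such parameter is mapped into a stratum $\mathcal Y$ of dimension $r$. Fix one. The stratum $\mathcal Y$ is open in $\pi\M_0$. Hence a neighborhood $\mathcal U$ of $F_0$ in $\M_0$ is the image of an $r$-dimensional slice of $\Theta_0$ under a smooth embedding into $L^2(P)$. Let $L$ be its tangent space at $F_0$.

\emph{Moving the true function.} We claim that, if $\mathcal U$ is small, then for $F_1,F_2\in\mathcal U$ and $F\in\M$ there is $F'\in\M$ with
\begin{equation}\label{move}
\|(F'-F_2)-(F-F_1)\|\le C\|F_1-F_2\|\,\|F-F_1\|.
\end{equation}
Put $z=\pi(F-F_1)$. If $z=0$ take $F'=F_2$, and if $|z|\ge c$ take $F'=F$. Otherwise, assuming $F_1\neq F_2$, join $\pi F_1$ to $\pi F_2$ by a smooth path $y(t)$, $0\le t\le1$, in $\mathcal Y$. Its speed can be taken at most $\delta=C\|F_1-F_2\|\le1/(3C_0)$. Consider the set of $t$ for which some $u\in\pi\M$ satisfies
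\[
|u-y(t)-z|\le3C_0\delta|z|t.
\]
It is closed and contains $0$. Suppose that its maximum $t$ is less than $1$. The corresponding $u$ has $|u-y(t)|\le2|z|$. By (\ref{w}), we can move $u$ inside its stratum with a velocity within $2C_0\delta|z|$ of $y'(t)$. This gives a larger admissible $t$, a contradiction. So $t=1$ is admissible, and Lemma \ref{reg}(a) gives (\ref{move}).

\emph{Reduction to one statistic.} Let $T_n(F_1)$ be the statistic computed from the responses $F_1(X_i)+\varepsilon_i$. Let $\Pi$ be the projection onto $L$ for $\|\cdot\|_n$, and
\[
T^\circ=\sup\{J_n(g-\Pi g):g\in K_h,\ \|g\|\le4\ell\}.
\]
We show that on $\mathcal E_n\cap\{\Xi_n\le\ell\}$,
\begin{equation}\label{red}
|T_n(F_1)-T^\circ|\le Ch\ell^3\quad\mbox{for all }F_1\in\M_0\mbox{ with }\|F_1-F_0\|\le4h\ell.
\end{equation}
Write $g\simeq g'$ if $g-g'$ is a sum of at most two elements of $\CC$ of norm $O(h\ell^2)$. If $\|g\|_n=O(\ell)$, this implies $J_n(g)-J_n(g')=O(h\ell^3)$.

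By (\ref{move}), used in both directions, $\sup_{F\in\M}J_n((F-F_1)/h)$ equals $\sup_{K_h}J_n+O(h\ell^3)$. Let $\hat g$ maximize $J_n$ on $L$. Orthogonality gives $\sup_{K_h}J_n\le J_n(\hat g)+T^\circ$. Conversely, take $g\in K_h$ with $\|g\|\le4\ell$. Taylor's formula on the slice gives $F_2\in\mathcal U$ with $(F_2-F_0)/h\simeq\hat g-\Pi g$. Then (\ref{move}) gives $F'\in\M$ with $(F'-F_0)/h\simeq\hat g+g-\Pi g$. Hence $\sup_{K_h}J_n=J_n(\hat g)+T^\circ+O(h\ell^3)$. Taylor's formula also shows that $\sup_{F\in\M_0}J_n((F-F_1)/h)=J_n(\hat g)+O(h\ell^3)$. This proves (\ref{red}).

\emph{The level.} Fix inputs in $\mathcal E_n$. For $t>0$, the event $T^\circ\le t$ means that
\[
W_n(f)/\|f\|_n\le u_f(t):=(t+\|f\|_n^2)/(2\|f\|_n)
\]
for all the nonzero functions $f=g-\Pi g$. These belong to $\CC$, so the left sides are at most $2\Xi_n$ in absolute value. Since $u_f(t+\delta)\le(1+\delta/t)u_f(t)$, Lemma \ref{anti} gives
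\begin{equation}\label{ac}
\PP_X(t<T^\circ\le t+\delta)\le C\ell\delta/t+1/n.
\end{equation}
Choose a unit vector $g_0\in K\setminus L$ and a small fixed $a>0$. By Lemma \ref{reg}(d), some $g\in K_h$ tends to $ag_0$, and then $ca\le\|g-\Pi g\|_n\le2a$. Therefore $\PP_X(T^\circ>a^2)\ge1/2-Ca>\alpha$.

By (\ref{red}) and (\ref{ac}), on $[a^2,\infty)$ the conditional distribution functions of all the $T_n(F_1)$ are within $e_n=Ch\ell^4$ of that of $T^\circ$, whose jumps there are at most $e_n$. Let $c_\pm>a^2$ be the conditional $(1-\alpha\pm2e_n)$-quantiles of $T^\circ$. When $\Xi_n\le\ell$ we have $\|\hat F-F_0\|\le4h\ell$, so $c_-\le\hat c_n\le c_+$. Finally $\PP_X(T_n>c_\pm)=\alpha+O(e_n)$, and we integrate over the inputs. $\blacksquare$

\section{Application to sigmoidal transfer functions}
The function $\tanh$ satisfies A-1 and the smoothness part of H-3. The following independence property is proved by the classical study of poles, as in Fukumizu [8] and in [14].

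\begin{proposition}\label{ind}
Suppose that $\mathcal X$ has nonempty interior, that the functions $w_i^Tx$ are nonconstant, and that $w_i\ne\pm w_j$ for $i\ne j$. Then $1$ and the partial derivatives of all orders of $w\mapsto\tanh(w^Tx)$ at $w_1,\dots,w_r$ are linearly independent in $L^2(P)$.
\end{proposition}

\paragraph{Proof.}
A linear relation has the form $b+\sum_{i,l}p_{il}(x)\tanh^{(l)}(w_i^Tx)=0$, where the coefficients of the polynomials $p_{il}$ are those of the relation. It extends meromorphically to $\mathbb C^d$. Suppose that some $p_{il}\ne0$. Among such indices $i$ take one with $|w_i|$ maximal, and then take $l$ maximal.

For an odd prime $m$, unit $i$ has a pole along the hyperplane $w_i^Tx=m\pi\sqrt{-1}/2$. Another unit $j$ in the relation has the same polar hyperplane only if $w_j=(m'/m)w_i$ for an integer $m'$ with $0<|m'|<m$. For each $j$ this excludes at most one prime. On each remaining hyperplane, the pole of order $l+1$ forces $p_{il}$ to vanish. A polynomial that vanishes on infinitely many parallel hyperplanes is zero, a contradiction. $\blacksquare$

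\medskip
Suppose now that $\mathcal X$ has nonempty interior, that $\mathcal W\cap(-\mathcal W)=\emptyset$, that $w^Tx$ is nonconstant for $w\in\mathcal W$, and that the $w_i^0$ are distinct. Then H-4 holds to every order. If $F_\theta=F_0$, grouping equal hidden weights and using $a_j>0$ shows that $\theta$ is a splitting, so H-2 holds. The same is true for the logistic function, which equals $(1+\tanh(t/2))/2$.

\section{Conclusion}
The constraints on the weights are not needed for the LR statistic of an analytic MLP to converge at a polynomial rate, but they govern the exponent. It is $1/4$ at every width for sigmoidal networks in the setting of Theorem \ref{exp}, and at most $1/(2k-2)$ in the setting of Theorem \ref{slow}. For the bootstrap test, the exponent $1/2$ holds at almost every null parameter whatever the width and depth. Our constants are not uniform in the true function, and we have not determined the best exponent in Theorem \ref{poly} for a general architecture.

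\section{Appendix: Proofs of the theorems}
We use Dudley's entropy bound, Gaussian concentration and Slepian's inequality [10]. We also use the following fact [17, Example 19.7 and Corollary 19.35]. If a class of functions is bounded and Lipschitz in a bounded Euclidean parameter, with a square integrable envelope for both bounds, then the expected uniform deviation of its empirical means is $O(n^{-1/2})$.

\subsection{Proof of Theorem \ref{exp}}
\paragraph{Reparameterization.}
Put $\tau=\sqrt h$. For $\xi\in\mathcal T$ and $y=(y_0,(y_i,\zeta_i)_{i\le k^0})\in\R^p$, define a parameter by $\beta=\beta^0+\tau^2y_0$ and
\[
a_j=q_j+\tau^2y_i\frac{q_j-\eta}{a_i^0-r_i\eta},\qquad
w_j=w_i^0+u_j,\qquad u_j=\tau^2\zeta_i+\tau\frac{q_j}{a_j}\nu_j,
\]
where $i=\iota(j)$ and $r_i=\#\iota^{-1}(i)$. Let $D=|y|+|\nu|^2$, and restrict to $\tau^2D\le c_0$ for a small constant $c_0$. By H-1 these parameters lie in $\Theta$. They cover a neighborhood of the splittings in $\Theta$ that does not depend on $\tau$. Indeed, the total weight of group $i$ determines $y_i$ and then the $q_j$, and its barycenter determines $\zeta_i$ and then the $\nu_j$.

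Summing over group $i$, we find $\sum a_j=a_i^0+\tau^2y_i$ and
\[
\sum a_ju_j=\tau^2a_i^0\zeta_i+O(\tau^4D^2),\qquad
\sum a_ju_j^{\otimes m}=\tau^m\sum q_j\nu_j^{\otimes m}+O(\tau^4D^2)\quad(m=2,3).
\]
Each error is $\tau^4$ times a polynomial in $\tau,y,q,\nu$ and the $1/a_j$. Taylor's formula now gives
\begin{equation}\label{tay}
g:=(F_\theta-F_0)/h=L_y+G_\xi+\tau H_\xi+\tau R,
\end{equation}
where $L_y=y_0+\sum_i[y_i\phi(w_i^{0T}x)+a_i^0\phi'(w_i^{0T}x)\zeta_i^Tx]$ ranges over $L$.

The remainder of $\phi((w_i^0+u)^Tx)$ after order three is $O(|u|^3|x|^3)$, is $o(|u|^3)$ for fixed $x$, and has gradient $O(|u|^2|x|^3)$ in $u$. Consequently $|R|\le CD^{3/2}|x|^3$. On $\{D\le A\}$, $R(x)$ tends to zero uniformly for each $x$, and it is Lipschitz in $(y,q,\nu)$ with constant $C(1+A)^C|x|^3$.

Let $\mathcal R$ be the class of the functions $R/(1+D)^2$. Let $\omega_n$ be the empirical norm of its envelope and $B_n=\|\,|x|^3\|_n$. Then $\omega_n\le CB_n$, and $\E\omega_n^2\to0$ by dominated convergence. Treating $D>C\delta^{-2}$ separately, we can cover $\mathcal R$ by $(C/\delta)^C$ balls of empirical radius $\delta B_n$. Dudley's bound gives
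\begin{equation}\label{dud}
\E_XN_n^2\le C\omega_nB_n,\qquad N_n:=\sup_{\mathcal R}|W_n|.
\end{equation}

By H-4 and $q_j\ge\eta$, we have $cD\le\|L_y+G_\xi\|\le CD$ and $\|\bar G_\xi\|\ge c|\nu|^2$. Stopping Taylor's formula at order two gives
\begin{equation}\label{two}
|g-L_y-G_\xi|\le CDb_0,\qquad b_0=\min(\sqrt{c_0}\,|x|^3,|x|^2),
\end{equation}
with $C$ independent of $c_0$. For small $c_0$ it follows that $\|g\|\ge cD$. With H-2 and (\ref{tay}), this shows that $K=\{L_y+G_\xi\}$. Maximizing over $y$ gives the decomposition of $\Lambda$.

\paragraph{Localization.}
Identify $V_3$ with a Euclidean space through an orthonormal basis adapted to $L\subset V_2\subset V_3$. Write the empirical Gram matrix as $S^TS$, with $S$ upper triangular with nonnegative diagonal. After enlarging the probability space, there is a vector $Z=(Z_L,Z_\perp)$ which, given the inputs, is standard normal and jointly Gaussian with $W_n$, and for which $W_n(f)=Z^TSf$ on $V_3$. We realize $W$ on $V_3$ as $W(f)=Z^Tf$, so that $J_n(f)=J(Sf)$.

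For $m=2,3$, let $s_m$ be the operator norm of $S-I$ on $V_m$. It is at most $C$ times the norm of the corresponding block of $S^TS-I$. The law of large numbers gives $\E s_3\to0$, and $s_3\le CB_n$. The inequality of von Bahr and Esseen [2] bounds the moment of order $3/2$ of a centered empirical mean by $Cn^{-1/2}$ when the summands have this moment. Thus $\E s_2^{3/2}\le Cn^{-1/2}$, and the same inequality applies to $b_0^2$. By Markov's inequality and Gaussian concentration, outside an event of probability $O(n^{-1/3})=o(\tau)$,
\begin{equation}\label{good}
s_2\le n^{-1/12},\quad B_n\le n^{1/6},\quad\|b_0\|_n\le2\|b_0\|,\quad|Z|\le\ell,\quad N_n\le B_n\ell .
\end{equation}

Parameters not covered by the reparameterization have $\|F_\theta-F_0\|\ge c$, by H-2 and compactness. The $F_\theta$ are bounded and Lipschitz with envelope $C|x|$, so
\[
\E\sup_\Theta\left|h^2J_n((F_\theta-F_0)/h)+\|F_\theta-F_0\|^2\right|=O(n^{-1/2}).
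\]
All these parameters therefore have $J_n<0$, with probability $1-O(n^{-1/2})$.

For the other parameters, (\ref{two}) and the first three bounds of (\ref{good}) give $cD\le\|g\|_n\le CD$. The class $\{g/D:D\ge1\}$ then has bounded empirical radius and covering numbers at most $(Cn/\delta)^C$. So $|W_n(g)|\le\ell D$ on this class with conditional probability at least $1-1/n$, and $J_n(g)<0$ when $D>\ell^2$. Outside an event of probability $o(\tau)$, we may thus restrict the supremum to $\mathcal D=\{|y|\le\ell^2,\ |\nu|\le\ell\}$.

\paragraph{Expansion.}
Let $\tilde g=L_y+G_\xi+\tau H_\xi$. Under (\ref{good}), expanding the squares gives, on $\mathcal D$,
\[
|J_n(g)-J(\tilde g)|\le C(1+|Z|+D)^4\delta_n,\qquad\delta_n=s_2+\tau(s_3+\omega_n+N_n),
\]
and the right side is less than $1$. For $|\nu|\le\ell$ and any $y$ we have $\|\tilde g\|\ge cD$, so $J(\tilde g)\ge-1$ implies $D\le C(1+|Z|)$. Both suprema are therefore attained in this range, and the constraint on $y$ is inactive. Outside an event of probability $o(\tau)$,
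\begin{equation}\label{app}
\left|2\lambda_n-|Z_L|^2-\Lambda_n'\right|\le C(1+|Z|)^4\delta_n,\qquad
\Lambda'_n=\max_{|\nu|\le\ell}J(\bar G_\xi+\tau\bar H_\xi).
\end{equation}

Given the inputs, subtract from $W_n$ its regression on $Z_L$, and let $N_n'$ be the supremum over $\mathcal R$ of the absolute residual. Then $N_n\le N_n'+\omega_n|Z_L|$. The residual has smaller increments than $W_n$, so $N_n'$ also satisfies (\ref{dud}). The error in (\ref{app}) is at most $C(1+|Z_L|)^5\delta_n'$, where
\[
\delta_n'=(1+|Z_\perp|)^4\left(s_2+\tau(s_3+\omega_n+N_n')\right).
\]
The pair $(\Lambda_n',\delta_n')$ is independent of $Z_L$, and $\E\delta_n'=o(\tau)$ by the Cauchy--Schwarz inequality. The density $f_p$ is bounded and decays exponentially. Summing over the shells $m\le|Z_L|<m+1$ therefore gives
\[
\sup_s\PP\left(\big||Z_L|^2-s\big|\le\delta(1+|Z_L|)^5\right)\le C\delta .
\]
Hence $\PP(2\lambda_n\le t)=\PP(|Z_L|^2+\Lambda_n'\le t)+o(\tau)$, uniformly in $t$.

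Next,
\[
J(\bar G_\xi+\tau\bar H_\xi)=J(\bar G_\xi)+2\tau\left(W(\bar H_\xi)-\langle\bar G_\xi,\bar H_\xi\rangle\right)-\tau^2\|\bar H_\xi\|^2 .
\]
The maximizers for $\Lambda_n'$ and $\Lambda'$ lie in the compact set $|\nu|^2\le C|Z|$. For fixed $Z$, every limit point of maximizers for $\Lambda_n'$ is a maximizer for $\Lambda'$. Evaluating the last display at both kinds of maximizers gives $(\Lambda_n'-\Lambda')/\tau\to\Gamma$. This quotient is bounded by $C(1+|Z|)^3$ if $|Z|\le\ell$, and by $|Z|^2/\tau$ always, so the convergence holds in $L^1$. As $p\ge4$, $f_p$ is bounded and uniformly continuous on $\R$. Conditioning on $Z_\perp$ and applying the mean value theorem to the $\chi^2_p$ distribution function proves the expansion.

\paragraph{Sign of the second term.}
Changing $\nu$ to $-\nu$ preserves $G_\xi$ and changes the sign of $H_\xi$. So $\Gamma$ is the maximum of $2|W(\bar H_\xi)-\langle\bar G_\xi,\bar H_\xi\rangle|$ over the maximizers.

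Assume independence up to order $3$. Condition on the restriction of $W$ to $V_2$, which determines the maximizers, and suppose that $\Lambda'>0$. A maximizer has a group, say $\{1,\dots,r\}$, in which the $\nu_j$ are not all zero; necessarily $r\ge2$. Let $A$ be the matrix with rows $\sqrt{q_j}\nu_j^T$, $j\le r$, and choose $z$ with $Az\ne0$. By H-1 the group has admissible weights $q'$ with $q_1'\ne q_2'$. Since $Az\perp\sqrt q$, there is an orthogonal matrix $O$ that sends $\sqrt q$ to $\sqrt{q'}$ and $Az$ to a multiple of $(\sqrt{q_2'},-\sqrt{q_1'},0,\dots,0)$.

Write the rows of $OA$ as $\sqrt{q_j'}\,\nu_j'^T$. This defines $\xi'\in\mathcal T$ with $G_{\xi'}=G_\xi$, and $\sum_{j\le r} q_j'(\nu_j'^Tz)^3$ is a nonzero multiple of $(q_1')^{-2}-(q_2')^{-2}$. Thus $H_{\xi'}\notin V_2$, and $W(\bar H_{\xi'})$ has a nondegenerate conditional Gaussian law. Hence $\Gamma>0$ almost surely on $\{\Lambda'>0\}$. Finally $\Lambda'$ is a nonzero continuous function of $Z$, positively homogeneous of degree two, so $\PP(0<\Lambda'<t)>0$ for every $t>0$. $\blacksquare$

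\subsection{Proofs of Lemmas \ref{reg} and \ref{anti}}
\paragraph{A monomial form.}
Let $f_\zeta$ denote either the family $F_\theta-F_0$, or the family $\sum_{i=1}^4b_iF_{\theta_i}$ with $|b_i|\le1$. We show that, apart from the zero function, the family is a finite union of sets
\begin{equation}\label{mono}
\{u^\kappa\psi_u:u\in[0,1]^e\},\qquad \|\psi_u\|\ge c,\quad|\pi\psi_u|\ge c,\quad
|\psi_u(x)|+|\nabla_u\psi_u(x)|\le C|x|^C.
\end{equation}
Here $\kappa$ is a multi-index, $\psi_u(x)$ is continuous on $[0,1]^e\times\mathcal X$, and $\pi$ is evaluation at finitely many points of $\mathcal X$. This is a version of the standard form of [19] that does not require analyticity with values in $L^2(P)$.

The ring of germs of real-analytic functions along a compact cube is Noetherian (Frisch [7]). Hence the ideal generated by the functions $\zeta\mapsto f_\zeta(x)$, $x\in\mathcal X$, is generated by those at finitely many points. These points define $\pi$, and $|f_\zeta(x)|\le C_x|\pi f_\zeta|$ for every $x\in\mathcal X$.

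We use two results from Bierstone and Milman [3, Theorem 0.1 and Corollary 4.9]. A compact subanalytic set is the analytic image of a compact analytic manifold. An analytic function that vanishes identically on no component of a manifold becomes locally a monomial times a nonvanishing function after composition with a proper surjective analytic map. Apply these to the parameter set and to $|\pi f_\zeta|^2$, discarding the components where this function is zero. By compactness, and after dividing charts into orthants, the remaining parameters are covered by finitely many analytic maps $\zeta(u)$, $u\in[0,1]^e$, with
\[
cu^\kappa\le|\pi f_{\zeta(u)}|\le Cu^\kappa.
\]
The exponents are integers because a nonnegative monomial has even exponents.

For $x\in\mathcal X$, the function $f_{\zeta(u)}(x)$ thus vanishes to order $\kappa_i$ on $\{u_i=0\}$. Taylor's integral formula in each variable gives $f_{\zeta(u)}=u^\kappa\psi_u$, where $\psi_u$ is an average of $\partial_u^\kappa f_{\zeta(u)}/\kappa!$. By A-1, this gives the continuity and the upper bounds in (\ref{mono}). The bound $|\pi\psi_u|\ge c$ follows from the last display. Since the evaluation points lie in the support of $P$, we get $\|\psi_u\|>0$, and compactness gives $\|\psi_u\|\ge c$.

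\paragraph{Proof of Lemma \ref{reg}.}
Apply (\ref{mono}) to the second family. Then $\mathcal S$ is a closed subset of a finite union of classes $\{\psi_u/\|\psi_u\|\}$, each bounded and Lipschitz in $u$ with a polynomial envelope. This gives (a) and the compactness of $\mathcal S$. Dudley's bound and concentration give (b); linear relations extend from a countable dense set by continuity. The squares of these classes are again Lipschitz, which bounds $\E\rho_n$. Let $\mathcal E_n$ be the event that $\rho_n\le1/2$ and that the empirical norm of the envelope is at most twice its $L^2(P)$ norm. The same Gaussian bounds, applied conditionally, give (c).

For (d), apply (\ref{mono}) to the first family, and let $1/\gamma\ge1$ bound the degrees of the monomials $u^\kappa$. Consider the closed cone
\[
K'=\{0\}\cup\{t\psi_u:t\ge0,\ u^\kappa=0\},
\]
taken over all charts. A nonzero $g\in K_h$ equals $t\psi_u$, where $u^\kappa=ht$ and $t$ is comparable to $\|g\|$. If $ht<1$, some coordinate with $\kappa_i>0$ is at most $(ht)^\gamma$. Setting it to zero gives a point of $K'$ within $Ct(ht)^\gamma$ of $g$.

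Conversely, let $t\psi_u\in K'$ with $ht<1$, and put $u_i(s)=\max(u_i,s)$. Then $u(0)^\kappa=0$ and $u(s)^\kappa\ge s^{1/\gamma}$, so $u(s)^\kappa=ht$ for some $s\le(ht)^\gamma$. The point $t\psi_{u(s)}$ lies in $K_h$, within $Ct(ht)^\gamma$ of $t\psi_u$. These two approximations show that $K'=K$ and prove (d). $\blacksquare$

\paragraph{Proof of Lemma \ref{anti}.}
We adapt the density argument of Chernozhukov, Chetverikov and Kato [4]. By monotone convergence, it suffices to treat a finite family of distinct variables. With $\varphi$ the standard normal density, $\max_s(U_s-u_s)$ has density $\sum_s\varphi(u_s+r)p_s(r)$, where
\[
p_s(r)=\PP(\forall t:U_t\le u_t+r\mid U_s=u_s+r).
\]
Correlations are at most $1$, so $p_s$ is nondecreasing. Since $\varphi(a)\le\int_a^\infty|v|\varphi(v)\,dv$, the density is at most
\[
\sum_s\int_r^\infty|u_s+v|\,\varphi(u_s+v)p_s(v)\,dv\le\E\max_s|U_s|.\qquad\blacksquare
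\]

\subsection{Proof of Theorem \ref{poly}}
We show that any $\gamma$ for which Lemma \ref{reg}(d) holds gives
\begin{equation}\label{rate}
\Delta_n\le C(n^{-1/4}+n^{-\gamma/2})\log^2n .
\end{equation}
For real $b$, let $\Lambda_h(b)=\sup_{K_h}\{J(g)+2b\|g\|\}$. Fix inputs in $\mathcal E_n$. For nonzero $g\in K_h$ put $U_g=W(g)/\|g\|$ and $U_g'=W_n(g)/\|g\|_n$.

The span of two elements of $K_h$ lies in $\CC$, where the ratio $\|\cdot\|_n^2/\|\cdot\|^2$ is within $\rho_n$ of $1$. Changing the norm therefore multiplies angles, and hence distances between normalized vectors, by at most $\sqrt{(1+\rho_n)/(1-\rho_n)}\le\sqrt{1+4\rho_n}$. Let $Z_0$ be an independent standard normal variable. The process
\[
\tilde U=(U'+2\sqrt{\rho_n}\,Z_0)/\sqrt{1+4\rho_n}
\]
has unit variances and correlations at least those of $U$. By Slepian's inequality, $\PP_X(\forall g:\tilde U_g\le u_g)\ge\PP(\forall g:U_g\le u_g)$ for all thresholds $u_g$.

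If $\Xi_n\le\ell$, $|Z_0|\le\ell$ and $\|g\|\le4\ell$, then
\[
\left|J_n(g)-(2\|g\|\tilde U_g-\|g\|^2)\right|\le2b\|g\|,\qquad b=C\ell\sqrt{\rho_n}.
\]
Larger $g$ do not contribute to $2\lambda_n$. This proves the first inequality below, and exchanging the roles of the two processes and the two norms proves the second:
\begin{equation}\label{slep}
\PP(\Lambda_h(b)\le t)-\frac2n\le\PP_X(2\lambda_n\le t)\le\PP(\Lambda_h(-b)\le t)+\frac2n .
\end{equation}
Here $b$ is held fixed in the outer terms.

On $\{\Xi\le\ell\}$, only functions with $\|g\|\le C\ell$ contribute to the suprema of $J(g)\pm2b\|g\|$. Replacing such a $g$ by the $g'$ of Lemma \ref{reg}(d) changes this expression by at most $Ch^\gamma\ell^2\|g\|$, because $g-g'\in\CC$. The cone $K$ contains the constants, so $\sup_{K\cap\mathcal S}W=\sqrt\Lambda$. Maximizing along rays gives, with $b'=Ch^\gamma\ell^2$,
\[
\max(\sqrt\Lambda-b-b',0)^2\le\Lambda_h(-b)\le\Lambda_h(b)\le(\sqrt\Lambda+b+b')^2 .
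\]
By Lemma \ref{anti}, $\sqrt\Lambda$ has a bounded density. The conditional error is therefore at most $C(b+b'+1/n)$. Integrating over the inputs gives (\ref{rate}). $\blacksquare$

\subsection{Proof of Theorem \ref{slow}}
Let $\mathcal F$ be the set of functions (\ref{mlp}) with admissible hidden weights and arbitrary $\beta,a_j$. An element of $K_h$ lies in $\mathcal F$ and has a representation with $|a_j|\le M/h$. Each element of $\mathcal F$ lies in $K_h$ for small $h$. So $K$ is the closure of $\mathcal F$, and $\Lambda_h(0)\le\Lambda$.

Write $x'=(1,x_2,\dots,x_d)$ and
\[
\Phi(t,v)=\tanh((M-t)x_1+v^Tx'),\qquad g_*=\frac{\partial_t^{k-1}\Phi(0,0)}{(k-1)!}.
\]
In the restricted model, $v$ and the polynomial $\chi$ below are omitted. Let $y=(\beta,Q,\chi)$, where $Q$ and $\chi$ are polynomials of degree less than $k$ with values in $\R$ and $\R^d$. For $s=(s_1,\dots,s_k)$ put
\[
\Psi(y,s)=\beta+[s_1,\dots,s_k]\left\{Q(t)\Phi(t,\chi(t))\right\},
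\]
where the bracket is the divided difference in $t$. By the Hermite--Genocchi integral formula, $\Psi$ is smooth with values in $L^2(P)$. With $y_*=(0,1,0)$ we have $\Psi(y_*,0)=g_*$. For distinct $s_j$, $\Psi(y,s)$ is a network with output weights
\begin{equation}\label{amp}
a_j=Q(s_j)\Big/\prod_{i\ne j}(s_j-s_i).
\end{equation}
In particular $\Psi(y,0)\in K$ for $y$ near $y_*$.

\begin{lemma}\label{chart}
Let a sequence in $\mathcal F$ converge to $g_*$, with any choice of representations. After changing the signs of some pairs $(a_j,w_j)$, its terms are eventually of the form $\Psi(y,s)$, where the $s_j$ are distinct and nonnegative, (\ref{amp}) holds, and $(y,s)\to(y_*,0)$.
\end{lemma}

\paragraph{Proof of the lemma.}
Take any subsequence along which $w_j\to\bar w_j$. By Lemma \ref{reg}(a), $g\to g_*$ uniformly on a ball in $\mathcal X$. As a function of $x_1$, the product $g\prod_j\cosh(w_j^Tx)$ is annihilated by the operator $\prod(\partial_{x_1}-\sum_j\pm w_{j1})$, the product being over all $2^k$ choices of signs. Passing to the limit in the sense of distributions shows that $g_*\prod_j\cosh(\bar w_j^Tx)$ is an exponential polynomial in $x_1$, hence entire.

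Now $g_*$ has a pole of order $k$ at $x_1=\pi\sqrt{-1}/(2M)$, and the $k$ factors have only simple zeros. All of them must vanish there, for $x_2,\dots,x_d$ in an open set. Thus $\bar w_{j1}/M$ is an odd integer and the other coordinates of $\bar w_j$ are zero. As $|\bar w_{j1}|\le M$, after sign changes we have
\[
g=\beta+\sum_j a_j\Phi(z_j),\qquad z_j=(s_j,v_j)\to0,\quad s_j\ge0.
\]

For a multi-index $\mu$, put $m_\mu=\sum_ja_jz_j^\mu$, and let $\bar m$ be the largest of $|\beta|$ and the $|m_\mu|$ of degree less than $k$. Kergin's formula [12] interpolates a smooth function $f$ at $z_1,\dots,z_k$ by the polynomial
\[
\sum_{l=0}^{k-1}\int D^lf\Big(\sum_{i\le l+1}t_iz_i\Big)[z-z_1,\dots,z-z_l]\,dt,
\]
where $t$ ranges over the standard $l$-simplex. Hence, if the derivatives of $f$ of order less than $k$ vanish at $0$, then $\sum a_jf(z_j)=o(\bar m)$. Applied to the Taylor remainder of $\Phi$, this gives
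\[
g=\beta+\sum_{\deg\mu<k}m_\mu\,\partial^\mu\Phi(0)/\mu!+o(\bar m)
\]
in $L^2(P)$. By Proposition \ref{ind}, $\bar m$ is bounded, $\beta\to0$, $\sum a_js_j^{k-1}\to1$, and the other moments of degree less than $k$ tend to $0$. Taking $f=z^\mu$ shows that each moment of higher degree also tends to $0$.

The matrix $A=(\sum_ja_js_j^{i+l})_{0\le i,l<k}$ therefore tends to the matrix with ones on the antidiagonal and zeros elsewhere. It is eventually invertible, so the $s_j$ are distinct. Let $\chi$ interpolate the $v_j$ at the $s_j$. Its coefficients are $A^{-1}(\sum_ja_js_j^iv_j)_{i<k}$, which tend to $0$. Finally let $B(t)=\prod(t-s_j)$ and
\[
Q(t)=\sum_ja_j\frac{B(t)-B(s_j)}{t-s_j}.
\]
This polynomial satisfies (\ref{amp}). Its coefficients are bilinear in those of $B$ and in the moments. Since $B\to t^k$, we get $Q\to1$. $\blacksquare$

\paragraph{The lower bound.}
At $(y_*,0)$, the derivatives of $\Psi$ in $y$ are nonzero multiples of $1$, of $\partial_t^l\Phi(0)$ and of $\partial_t^l\partial_{v_i}\Phi(0)$, $l<k$. Each derivative in $s_j$ equals $\partial_t^k\Phi(0)/k!$. These functions are independent by Proposition \ref{ind}. Thus, near $(y_*,0)$ and for $s_j\ge0$,
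\begin{equation}\label{imm}
\|\Psi(y,s)-g_*\|\ge c(|y-y_*|+\bar s),\qquad \bar s=\sum_js_j.
\end{equation}
We can also choose $r\in L^2(P)$ orthogonal to the derivatives in $y$, with inner product $-1$ with the derivatives in $s_j$. Taylor's formula, (\ref{imm}) and Lemma \ref{chart} give
\[
\langle r,g-g_*\rangle\le C_1\|g-g_*\|^2
\]
for $g\in\mathcal F$ near $g_*$. By the Cauchy--Schwarz inequality this holds on all of $\mathcal F$ after increasing $C_1$.

Put $c_1=1/(4C_1)$ and $z=g_*+c_1r$. For a small fixed $\epsilon>0$, let $\mathcal A$ be the event
\[
|W(f)-\langle z,f\rangle|\le\epsilon\|f\|\quad\mbox{for all }f\in\CC .
\]
It has positive probability, because the support of the Gaussian law of $W$ in $C(\mathcal S)$ contains its Cameron--Martin space. On $\mathcal A$ we have $\Lambda\le T:=(\|z\|+\epsilon)^2$ and, for $g,g'\in K$,
\begin{equation}\label{diff}
J(g)-J(g')\le\|g'-g_*\|^2-\|g-g_*\|^2+2c_1\langle r,g-g'\rangle+2\epsilon\|g-g'\|.
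\end{equation}

Let $g\in K_h$. If $\|g-g_*\|\ge8\epsilon$, then (\ref{diff}) with $g'=g_*$ gives $J(g)\le\Lambda-16\epsilon^2$. Otherwise, by Lemma \ref{chart} and (\ref{imm}), $g=\Psi(y,s)$ with $|y-y_*|+\bar s\le C\epsilon$. Take $g'=\Psi(y,0)$. Then $\|g-g'\|\le C\bar s$ and $\langle r,g-g'\rangle\le-\bar s/2$, so (\ref{diff}) gives
\[
J(g)\le\Lambda+C\epsilon\bar s-c_1\bar s\le\Lambda-c_1\bar s/2.
\]
But (\ref{amp}) implies $1/2\le|Q(s_1)|\le(M/h)\bar s^{\,k-1}$. In both cases, $J(g)\le\Lambda-ch^{1/(k-1)}$ on $\mathcal A$. Since $\Lambda_h(0)\le\Lambda$ everywhere,
\[
\E\min(\Lambda,T)-\E\min(\Lambda_h(0),T)\ge ch^{1/(k-1)} .
\]

On $\{\Xi\le\ell\}$ we have $\Lambda_h(b)\le\Lambda_h(0)+Cb\ell$. Integrating the first inequality of (\ref{slep}) over $t\in[0,T]$ and over the inputs therefore gives
\[
T\Delta_n\ge\E\min(\Lambda,T)-\E\min(2\lambda_n,T)\ge c\,n^{-1/(2k-2)}-Cn^{-1/4}\ell^2 .
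\]
For $k\ge4$ the last term is negligible.

\paragraph{The upper bound in the restricted model.}
By (\ref{rate}), it suffices to check Lemma \ref{reg}(d) with $\gamma=1/(k-1)$. Since $K_h\subset K$ and $\mathcal F$ is dense in $K$, we need only approximate $g\in\mathcal F$. Newton's interpolation formula gives
\[
g=\beta+\sum_{l=1}^kb_l\,[s_1,\dots,s_l]\Phi,\qquad0\le s_1\le\dots\le s_k\le M-\eta .
\]
The constant $1$ and these divided differences are independent by Proposition \ref{ind}, also when nodes coincide. They depend continuously on the nodes, so $|\beta|+\sum|b_l|\le C\|g\|$ by compactness.

Fix $t_1<\dots<t_k$ in $[0,M-\eta]$ and replace $s_j$ by $(1-\delta)s_j+\delta t_j$. This changes $g$ by at most $C\delta\|g\|$. The new nodes are $c\delta$ apart, so the new output weights are at most $C\|g\|\delta^{1-k}$. Take $\delta=C'(h\|g\|)^{1/(k-1)}$ with $C'$ large. For $h\|g\|$ small, the output weights are then at most $M/h$ and the bias is admissible, so the new function belongs to $K_h$. $\blacksquare$

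\subsubsection*{References}
{\small

[1] Anastasiou, A. \& Reinert, G. (2020) Bounds for the asymptotic distribution of the likelihood ratio. {\it The Annals of Applied Probability} {\bf 30}: 608--643.

[2] von Bahr, B. \& Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it The Annals of Mathematical Statistics} {\bf 36}: 299--303.

[3] Bierstone, E. \& Milman, P. (1988) Semianalytic and subanalytic sets. {\it Publications Math\'ematiques de l'IH\'ES} {\bf 67}: 5--42.

[4] Chernozhukov, V., Chetverikov, D. \& Kato, K. (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probability Theory and Related Fields} {\bf 162}: 47--70.

[5] Drton, M. (2009) Likelihood ratio tests and singularities. {\it The Annals of Statistics} {\bf 37}: 979--1012.

[6] Drton, M. \& Williams, B. (2011) Quantifying the failure of bootstrap likelihood ratio tests. {\it Biometrika} {\bf 98}: 919--934.

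[7] Frisch, J. (1967) Points de platitude d'un morphisme d'espaces analytiques complexes. {\it Inventiones Mathematicae} {\bf 4}: 118--138.

[8] Fukumizu, K. (1996) A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks} {\bf 9}: 871--879.

[9] Fukumizu, K. (2003) Likelihood ratio of unidentifiable models and multilayer neural networks. {\it The Annals of Statistics} {\bf 31}: 833--851.

[10] Ledoux, M. \& Talagrand, M. (1991) {\it Probability in Banach Spaces.} Berlin: Springer.

[11] Liu, X. \& Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. {\it The Annals of Statistics} {\bf 31}: 807--832.

[12] Micchelli, C. \& Milman, P. (1980) A formula for Kergin interpolation in $\R^k$. {\it Journal of Approximation Theory} {\bf 29}: 294--296.

[13] Mitchell, J., Allman, E. \& Rhodes, J. (2018) Hypothesis testing near singularities and boundaries. arXiv:1806.08458.

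[14] Rynkiewicz, J. (2010) Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039.

[15] Rynkiewicz, J. (2013) Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

[16] Tuvaandorj, P. (2026) Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.

[17] van der Vaart, A.W. (1998) {\it Asymptotic Statistics.} Cambridge: Cambridge University Press.

[18] Verdier, J.-L. (1976) Stratifications de Whitney et th\'eor\`eme de Bertini--Sard. {\it Inventiones Mathematicae} {\bf 36}: 295--312.

[19] Watanabe, S. (2009) {\it Algebraic Geometry and Statistical Learning Theory.} Cambridge: Cambridge University Press.

}
\end{document}
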